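# A Sharp Trade-off Between Noise and Oversegmentation for a Convex Relaxation of Gaussian Mixed Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite relaxation of affine subspace clustering due to Silvestri, Reinelt and Schnörr rests on a cover of the parameter space by polytopes, and finer covers were observed to work better. We determine how much refinement can achieve when $n$ data come from a fixed mixture of $k\ge2$ linear regressions in dimension $d\ge2$. We assume standard Gaussian design, no three collinear parameter vectors, and Gaussian noise of level $\sigma\to0$ with $\sigma\log n\to\tau$. Take a randomly shifted simplicial grid whose spacing $n^{-\beta+o(1)}$ tends to zero, where $0\le\beta<1$. The probability that the relaxation is exact tends to one if $(1-\beta)\kappa\tau<1$ and to zero if $(1-\beta)\kappa\tau>1$. The constant $\kappa$ is explicit and equals $8/(\pi\Delta)$ for two equally likely models at distance $\Delta$. The threshold does not move if the doubly nonnegative cone is replaced by exact moment cones of degree $n^{o(1)}$.

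## 1 Introduction

Let $(a_i,b_i)\in\mathbb R^d\times\mathbb R$, $i\in[n]$, be observations to be explained by $k$ linear models. The least squares formulation of this task is

$$\mathrm{OPT}=\min_{x_1,\dots,x_k\in\mathbb R^d}\ \sum_{i\in[n]}\min_{j\in[k]}c_i(x_j),\qquad c_i(x)=(\langle a_i,x\rangle-b_i)^2. \tag{1}$$

This is affine subspace clustering with one equation per observation. Silvestri, Reinelt and Schnörr [11] relax it by covering the parameter space with polytopes and requiring the second moments of each observation's model to be dominated by a common matrix. Their experiments favor fine covers, and they leave open how to balance this oversegmentation against its cost. Their criterion for failure needs $k\ge m^2/4$, where $m$ counts the vertices of the cover, so it is silent about fine covers. A sequel [12] adds moments of higher degree. We ask how much noise these two improvements allow the relaxation to tolerate while remaining *exact*, that is, having value OPT.

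For Euclidean clustering, questions of this kind are well studied. The relaxation of Peng and Wei [10] recovers Gaussian mixtures down to the information-theoretic limit for exact recovery [5], but it is exact only if the data avoid a slab around each decision boundary [9, Thm. 3.3]. For mixed regression, convex programs are known to estimate two components at optimal rates [6] and to recover noiseless, well-separated data [8]. These results do not certify a minimizer of (1) on noisy data. The difficulty is that the planted hyperplanes intersect, so that order $n\sigma$ observations are ambiguous. Exactness must then be proved without knowing the optimal partition, a type of problem highlighted in [2]. We know of no earlier noise threshold for exactness of a convex relaxation of (1).

**Contribution, Organization.** Section 2 recalls the relaxation and states the threshold. Section 3 gives a deterministic obstruction to exactness, a weighted sum of inverse distances to the decision boundaries. Section 4 evaluates this sum at the random optimum. Section 5 derives the lower bound and matches it by a dual certificate for the original semidefinite program. The certificate starts from the facility location dual, as used in [1]. Our treatment of near ties is an isolation argument in the spirit of [3].

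## 2 Regression Clustering by Convex Programming

### 2.1 Convex Relaxation, Certificates

A *cover* is a finite family of $d$-simplices, called *cells*. As in [12], each cell has its own copies of its vertices. The *mesh* is the largest diameter of a cell. A cover is *admissible* if its union contains the centers $\hat x_1,\dots,\hat x_k$ of an optimal solution of (1). It has *depth at least* $\delta$ if, for some optimal solution, each cube $\hat x_j+[-\delta,\delta]^d$ lies in a single cell.

In relaxation (21) of [11], the disjunctive constraint makes all matrices block diagonal, with one block per cell. Let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates of a cell $P$. A block $\Lambda$ defines a linear functional on quadratic polynomials by $L(\lambda_r\lambda_s)=\Lambda_{rs}$. The block is doubly nonnegative precisely if $L\in\mathcal Q(P)^*$, where the cone $\mathcal Q(P)$ is generated by the products $\lambda_r\lambda_s$ and the squares of affine functions. The trace constraints of [11] hold automatically for semidefinite blocks of order $d+1$. The relaxation therefore reads

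$$\begin{aligned}\min\ &\sum_{i,P}L_i^P(c_i)\\ \text{s.t. }\ &L_i^P,\ L_*^P-L_i^P\in\mathcal Q(P)^*,\quad \sum_PL_i^P(1)=1,\quad\sum_PL_*^P(1)=k.\end{aligned}\tag{SDP}$$

For $q\ge2$, let $(R_q)$ be the same program with $\mathcal Q(P)$ replaced by the cone of *all* polynomials of degree at most $q$ that are nonnegative on $P$. The dual cone consists of the moment functionals of measures on $P$. Thus $(R_2)$ uses the completely positive cone, and $(R_{2t})$ is at least as strong as level $t$ of the hierarchy (R3) in [12]. For admissible covers,

$$\operatorname{val}(\mathrm{SDP})\le\operatorname{val}(R_q)\le\mathrm{OPT}.$$

A *certificate* consists of numbers $\alpha_i,z$ and polynomials $f_i^P$ such that

$$f_i^P,\qquad f_i^P+c_i-\alpha_i,\qquad z-\sum_if_i^P$$

all belong to the cone attached to $P$. Every feasible solution then satisfies

$$\sum_{i,P}L_i^P(c_i)\ \ge\ \sum_i\alpha_i-kz+\sum_PL_*^P\Big(z-\sum_if_i^P\Big)\ \ge\ \sum_i\alpha_i-kz. \tag{2}$$

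We use two kinds of elements of $\mathcal Q(P)$.

- **(Q1)** Convex quadratics that are nonnegative on $P$. Expansion at a minimizer over $P$ writes such a function as a sum of squares plus an affine function that is nonnegative on $P$.
- **(Q2)** The function $\alpha-c_i$, if $c_i\le\alpha$ on $P$. It is a product of two affine functions that are nonnegative on $P$.

### 2.2 Data Model, Main Result

Fix $d,k\ge2$, positive weights $p_1,\dots,p_k$ with sum one, and distinct $\theta_1,\dots,\theta_k\in\mathbb R^d$, no three of them collinear. The observations are

$$b_i=\langle a_i,\theta_{\ell_i}\rangle+\sigma\xi_i,\qquad a_i\sim N(0,I_d),\quad\xi_i\sim N(0,1),\quad\Pr(\ell_i=j)=p_j,$$

with all variables independent. Throughout, $n\to\infty$ and

$$0<\sigma\to0,\qquad\sigma\log n\to\tau\in[0,\infty].$$

We write w.h.p. for "with probability tending to one". Implied constants may depend on the fixed parameters.

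Put $\Delta_{jl}=\|\theta_j-\theta_l\|$ and $\|a\|_\Sigma=(a^\top\Sigma a)^{1/2}$. Let $a^{jl}$ be standard Gaussian on $(\theta_j-\theta_l)^\perp$. Let $\mathcal D$ be the set of tuples $\Sigma=(\Sigma_1,\dots,\Sigma_k)$ of positive semidefinite $d\times d$ matrices with $\sum_jp_j\operatorname{tr}\Sigma_j=1$. Define

$$\Gamma(\Sigma)=\sum_{j<l}\frac{2(p_j+p_l)}{\pi\Delta_{jl}}\ \mathbb E\big(\|a^{jl}\|_{\Sigma_j}+\|a^{jl}\|_{\Sigma_l}\big)^2,\qquad\kappa=\max_{\Sigma\in\mathcal D}\Gamma(\Sigma). \tag{3}$$

The function $\Gamma$ is concave, and $0<\kappa<\infty$. For $k=2$, the Minkowski and Cauchy–Schwarz inequalities bound the expectation by $1/p_1+1/p_2$. Equality holds for $\Sigma_j\propto p_j^{-2}vv^\top$ with $v\perp\theta_1-\theta_2$. Hence

$$\kappa=\frac{2}{\pi p_1p_2\Delta_{12}}\qquad(k=2).$$

**Theorem 1 (Exactness Threshold).** *In the above model, let $0\le\beta<1$.*

*(a) If $(1-\beta)\kappa\tau>1$, there is $c>0$ such that w.h.p. $\operatorname{val}(R_q)<\mathrm{OPT}$ for all covers of depth at least $n^{-\beta-c}$ and all $2\le q\le n^c$.*

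*(b) If $(1-\beta)\kappa\tau<1$, there is $\varepsilon_0>0$ such that w.h.p. (SDP) is exact for all admissible covers of mesh at most $\varepsilon_0n^{-\beta}$. Moreover, in every optimal solution of (SDP), $\sum_PL_i^P$ is evaluation at the optimal center of observation $i$.*

The covers may depend on the data. In (a), the depth condition rules out covers whose cell boundaries already pinpoint the optimal centers. For grids, the two parts meet.

**Corollary 1.** *Let $h=n^{-\beta+o(1)}\to0$ with $0\le\beta<1$, and let $U$ be uniform on $[0,1]^d$ and independent of the data. Triangulate the cubes of the grid $h(\mathbb Z^d+U)$ by a fixed pattern, and keep the cells meeting a fixed bounded open set that contains all $\theta_j$. For (SDP), and for $(R_q)$ with $2\le q=n^{o(1)}$, the probability of exactness tends to $1$ if $(1-\beta)\kappa\tau<1$ and to $0$ if $(1-\beta)\kappa\tau>1$.*

*Proof.* By Lemma 1 below, the cover is admissible w.h.p. Given the data, the shift places an optimal center within distance $\sqrt d\,h/\log n$ of a cell boundary with probability $O(1/\log n)$. So the depth is at least $h/\log n$ w.h.p., and part (a) applies. For exactness, apply part (b) with a slightly smaller exponent if $\beta>0$, and with exponent $0$ otherwise. □

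Thus a fixed, sufficiently fine cover works when $\tau<1/\kappa$. Beyond that noise level, the critical number of grid cells is $n^{d(1-1/(\kappa\tau))+o(1)}$ for every finite $\tau$.

## 3 Why Small Margins Prevent Exactness

Fix an optimal solution $\hat x$ with clusters $C_j$, and write $j(i)=j$ for $i\in C_j$. With $H_j=\sum_{i\in C_j}a_ia_i^\top$, the normal equations give

$$\sum_{i\in C_j}c_i(\hat x_j+u)=\sum_{i\in C_j}c_i(\hat x_j)+u^\top H_ju. \tag{4}$$

Put $\rho_{im}=\sqrt{c_i(\hat x_m)}$ and $\rho_i=\rho_{i,j(i)}$. A *pair* is an index $(i,m)$ with $m\ne j(i)$, and its *margin* is $s_{im}=\rho_{im}-\rho_i\ge0$. For $\Sigma\in\mathcal D$ and a set $\mathcal I$ of pairs with positive margins, define

$$N_{im}=\|a_i\|_{\Sigma_{j(i)}}+\|a_i\|_{\Sigma_m},\qquad\Psi(\mathcal I,\Sigma)=\sum_{(i,m)\in\mathcal I}\frac{\rho_iN_{im}^2}{2s_{im}}.$$

**Proposition 1.** *Suppose that $(R_q)$ is exact and that each cube $\hat x_j+[-\delta,\delta]^d$ lies in a cell. Let $\Sigma\in\mathcal D$ and $0<r\le\delta$. Let $\mathcal I$ contain at most one pair for each $i$, and suppose that its pairs satisfy $0<2s_{im}\max_j\|\Sigma_j\|^{1/2}\le rN_{im}$. Then*

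$$\Psi(\mathcal I,\Sigma)\le\sum_j\langle H_j,\Sigma_j\rangle+K_d\,q^{2d+6}\,\frac r\delta\sum_j\operatorname{tr}H_j\operatorname{tr}\Sigma_j+\frac14\sum_{(i,m)\in\mathcal I}N_{im}^2, \tag{5}$$

*where $K_d$ depends only on $d$.*

*Proof.* Take every $L_i$ to be integration against the same probability measure, with positive constant density on each cell, and put $L_*=kL_i$. This point is strictly feasible. Conic duality therefore gives a certificate with $\sum_i\alpha_i-kz=\mathrm{OPT}$. Let $f_{ij}$ be its polynomial $f_i^P$ for the cell containing the cube around $\hat x_j$. Then

$$\mathrm{OPT}\ge\sum_i\big(\alpha_i-f_{i,j(i)}(\hat x_{j(i)})\big)\ge\sum_i\alpha_i-\sum_{i,j}f_{ij}(\hat x_j)\ge\sum_i\alpha_i-kz,$$

with equality throughout. Define

$$g_{ij}(u)=\begin{cases}(f_{ij}+c_i-\alpha_i)(\hat x_j+u),&i\in C_j,\\ f_{ij}(\hat x_j+u),&i\notin C_j.\end{cases}$$

The equalities give $g_{ij}(0)=0$ and $z=\sum_{i\in C_j}(\alpha_i-\rho_i^2)$. Together with (4), they imply

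$$g_{ij}\ge0,\qquad\sum_ig_{ij}(u)\le u^\top H_ju\qquad\text{on }[-\delta,\delta]^d. \tag{6}$$

**Reduction to quadratics.** Let $\bar g_{ij}$ be the mean of $g_{ij}$ on the cube. The reproducing kernel of the tensor Legendre polynomials is bounded by $(q+1)^{2d}$, so $\max g_{ij}\le(q+1)^{2d}\bar g_{ij}$. Markov's polynomial inequality bounds every third partial derivative by $q^6\delta^{-3}\max g_{ij}$. Since $0$ is an interior minimum, Taylor's formula gives $g_{ij}(u)\le u^\top Q_{ij}u$ for $\|u\|\le r$, where

$$Q_{ij}=\tfrac12\nabla^2g_{ij}(0)+K_d\,q^{2d+6}r\delta^{-3}\bar g_{ij}I\succeq0.$$

Taking Hessians and means in (6), we obtain

$$\sum_iQ_{ij}\preceq H_j+K_d\,q^{2d+6}(r/\delta)\operatorname{tr}(H_j)I. \tag{7}$$

**The cost of one pair.** Let $(i,m)\in\mathcal I$, and write $j=j(i)$, $s=s_{im}$ and $t=2s/N_{im}$. Choose

$$u=\pm t\,\Sigma_ja_i/\|a_i\|_{\Sigma_j},\qquad v=\pm t\,\Sigma_ma_i/\|a_i\|_{\Sigma_m},$$

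using the zero vector if a denominator vanishes. Then $uu^\top\preceq t^2\Sigma_j$ and $vv^\top\preceq t^2\Sigma_m$, so $\|u\|,\|v\|\le r$. The certificate satisfies $g_{ij}(u)+g_{im}(v)\ge c_i(\hat x_j+u)-c_i(\hat x_m+v)$. For suitable signs, the right side equals

$$\big(\rho_i+t\|a_i\|_{\Sigma_j}\big)^2-\big(\rho_i+s-t\|a_i\|_{\Sigma_m}\big)^2\ \ge\ s(2\rho_i-s).$$

Division by $t^2$ yields

$$\langle Q_{ij},\Sigma_j\rangle+\langle Q_{im},\Sigma_m\rangle\ge N_{im}^2\Big(\frac{\rho_i}{2s}-\frac14\Big).$$

Sum over $\mathcal I$ and apply (7). □

## 4 Analysis of the Margins

Margins are measured at the optimum, which depends on all observations. Above the scale $t_0=(\log n)^4/n$, uniform convergence handles this dependence. Below it, we use optimality itself.

### 4.1 Uniform Estimates

A family of sets described by one semialgebraic formula with real parameters has finite VC dimension [7]. For such a family, the relative deviation inequalities [4, Thm. 5.1] show that w.h.p. the true and empirical probabilities of all members satisfy

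$$|\mathbb P_n(S)-\mathbb P(S)|=O\Big(\sqrt{\max\{\mathbb P(S),\mathbb P_n(S)\}\log n/n}\Big).$$

The error is therefore at most $\mathbb P(S)/\sqrt{\log n}+O((\log n)^{3/2}/n)$. Integration over level sets gives

$$\frac1n\sum_iF(a_i,\xi_i,\ell_i)=(1+o(1))\,\mathbb EF+o(t_0), \tag{8}$$

uniformly over any semialgebraic family of functions with $0\le F\le\log^2n$.

Put $T_j=\{i:\ell_i=j\}$ and $w_i=1+\|a_i\|+|\xi_i|$. W.h.p., $\max_iw_i=O(\sqrt{\log n})$ and $\sum_iw_i^4=O(n)$. By (8), we also have

$$\#\{i\in T_j:|\langle a_i,u\rangle|\le s\|u\|\}\le(s+o(1))p_jn\qquad(u\ne0,\ 0<s\le1). \tag{9}$$

**Lemma 1 (Localization).** *W.h.p. every optimal solution, after relabeling, satisfies*

$$\|\hat x_j-\theta_j\|=o(\sigma),\qquad|C_j\triangle T_j|=o(n),\qquad H_j=n(p_jI+o(1)).$$

*In particular, $\rho_i\le\sigma w_i$.*

*Proof.* Comparison with the planted solution gives $\sum_i\rho_i^2=O(n\sigma^2)$. Let $D=\min_m\|\hat x_m-\theta_j\|$. By (9), at least $p_jn/3$ indices $i\in T_j$ satisfy $|\langle a_i,\hat x_m-\theta_j\rangle|\ge D/(2k)$ for all $m$. For these, $D/(2k)\le\rho_i+\sigma|\xi_i|$. Squaring and summing gives $D=O(\sigma)$. Relabel so that $\|\hat x_j-\theta_j\|=O(\sigma)$.

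If $i\in T_j\cap C_m$ with $m\ne j$, then $|\langle a_i,\theta_m-\theta_j\rangle|=O(\sigma w_i)$. This event has probability $o(1)$, so $|C_j\triangle T_j|=o(n)$ w.h.p. Cauchy–Schwarz gives $\sum_{C_j\triangle T_j}\|a_i\|^2=o(n)$, which proves the claim on $H_j$.

Finally, let $r_i=\langle a_i,\hat x_j\rangle-b_i$. We have $\sum_{C_j}r_ia_i=0$ and $\sum_{C_j\cup T_j}r_i^2=O(n\sigma^2)$. By Cauchy–Schwarz again,

$$\Big(\sum_{T_j}a_ia_i^\top\Big)(\hat x_j-\theta_j)-\sigma\sum_{T_j}\xi_ia_i=\sum_{T_j}r_ia_i=o(n\sigma).$$

Since $\sum_{T_j}\xi_ia_i=o(n)$, the first claim follows. □

Let $\mathcal I(t)$ be the set of pairs with $s_{im}\le t$. Let $\mathcal I'(t)$ consist of those among them for which $N_{im}\ge1/\log n$ and all other margins of observation $i$ are strictly larger. Write $W(t)$ and $W'(t)$ for the sums of $\rho_iN_{im}^2/2$ over these two sets.

**Lemma 2 (Density of Margins).** *W.h.p., uniformly over optimal solutions, $\Sigma\in\mathcal D$ and $t\ge t_0$:*

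1. *$\sum_{(i,m)\in\mathcal I(t)}w_i^3=O(nt)$;*
2. *$W(t)\le n\sigma t\,(\Gamma(\Sigma)+o(1))$ if $t\le1/\log n$;*
3. *$W'(t)\ge n\sigma t\,(\Gamma(\Sigma)-o(1))$ if $t\le\sigma^2$.*

*Proof.* By Lemma 1 and (8), it suffices to estimate expectations for deterministic centers with $\|x_m-\theta_m\|=o(\sigma)$. Capping the functions below at $\log^2n$ changes neither their sample values nor their pointwise limits. To obtain uniformity, argue along arbitrary sequences of $x$, $t$ and $\Sigma$, with $\Sigma$ convergent.

For one observation, put $r_m=\langle a,x_m\rangle-b$ and $\rho=\min_m|r_m|$. Fix $j<l$, and let $\mathcal B$ be the event

$$\min\{|r_j|,|r_l|\}=\rho,\qquad\big||r_j|-|r_l|\big|\le t.$$

We must integrate $w^3$ and $F=(\rho/2\sigma)(\|a\|_{\Sigma_j}+\|a\|_{\Sigma_l})^2=O(w^3)$ over $\mathcal B$.

Suppose first that the label is $j$. Use the coordinates $(a',y,r_l)$, where $a'$ is the projection of $a$ onto $(x_l-x_j)^\perp$ and $y=r_j/\sigma$. Their density is $\varphi_d(a)\varphi_1(\xi)/\|x_l-x_j\|$, with $\varphi_d$ the standard Gaussian density. For fixed $(a',y)$, the margin condition confines $r_l$ to a set of length at most $4t$, and exactly $4t$ if $t\le\sigma|y|$. On that set,

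$$\|a-a'\|=O(\sigma|y|+t),\qquad\xi=-y+o(\|a\|),\qquad\rho/\sigma\le|y|.$$

Since $\|a'\|\le\|a\|$ and $|y|\le|\xi|+\|a\|$, the density times $w^3$ is $O(e^{-(\|a'\|^2+y^2)/12})$. Hence the integral of $w^3$ is $O(t)$.

Now let $t\to0$. Identify $(x_l-x_j)^\perp$ with $(\theta_l-\theta_j)^\perp$ by rotations tending to the identity. By dominated convergence, the upper limit of the contribution of label $j$ to $\mathbb E[F1_{\mathcal B}]/t$ is at most

$$\frac{p_j}{\Delta_{jl}}\cdot\frac4{\sqrt{2\pi}}\cdot\frac{\mathbb E|\xi|}2\cdot\mathbb E\big(\|a^{jl}\|_{\Sigma_j}+\|a^{jl}\|_{\Sigma_l}\big)^2. \tag{10}$$

If $t\le\sigma^2$, this value is also a lower limit, even with the restrictions defining $\mathcal I'$. Indeed, for $y\neq0$ we eventually have $t\le\sigma|y|$, and $\min\{|r_j|,|r_l|\}/\sigma\to|y|$. Every third residual tends to $\langle a',\theta_m-\theta_j\rangle$, which is nonzero for almost all $a'$ by noncollinearity. The restriction on $N_{im}$ disappears wherever the limiting integrand is positive. Label $l$ is symmetric. Since $\mathbb E|\xi|=\sqrt{2/\pi}$, the two expressions (10) add up to the term of (3) for $\{j,l\}$.

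Suppose finally that the label is $m\notin\{j,l\}$. For fixed $\xi$, noncollinearity makes $a\mapsto(r_j,r_l)$ an affine map with two singular values bounded away from zero. Call the set $M-1\le\|a\|+|\xi|<M$ the *shell* $M$. There $\rho\le\sigma M$, so $\mathcal B$ confines $(r_j,r_l)$ to an area $O(\sigma Mt)$. Summing over shells against the Gaussian density bounds the integral of $w^3$ by $O(\sigma t)=o(t)$. □

### 4.2 Near Ties

Uniform convergence cannot exclude a single tiny margin that dominates $\Psi$. The next lemma does.

**Lemma 3 (Near Ties).** *If $\tau<\infty$, then w.h.p. every optimal solution has only positive margins, and*

$$\sum_{(i,m)\in\mathcal I(t_0)}\rho_i\|a_i\|^2/s_{im}=o(n).$$

*Proof.* Call a solution *localized* if $\|x_j-\theta_j\|\le\sigma$ for all $j$. Let $\psi_i\in[0,\infty]$ be the supremum of $\rho_i/s_{im}$ over all $m\neq j(i)$ and all localized optimal solutions with $\rho_i>0$, and let $\psi_i=0$ if there are none. Put $Y_i=\|a_i\|^2\psi_i1\{\psi_i>1000\}$. We first prove

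$$\Pr(Y_i>B)=O(\sigma/B)\qquad(B>0). \tag{11}$$

Condition on the other observations and on $\ell_i$, and let $\Phi(x)$ be the objective (1) without observation $i$. Fix a shell $M$ and indices $j\ne l$, and put $B'=\max\{1000,B/M^2\}$. Call a value of $(a_i,b_i)$ in this shell *bad* if some localized optimal solution, its *witness*, has $j(i)=j$ and $\rho_i>B's_{il}$.

Parametrize the observation by the projection $a'$ of $a_i$ onto $(\theta_l-\theta_j)^\perp$ and by

$$v_0=\langle a_i,\theta_j\rangle-b_i,\qquad v=\langle a_i,\theta_l\rangle-b_i.$$

Bad values satisfy $\rho_{il}\le2\sigma M$ and $|v_0|,|v|\le3\sigma M$. Fix $(a',v_0)$, and write $r_v(\cdot)$ for the signed residual of the observation. For localized $x$, the slope of $r_v(x_j)$ in $v$ is $O(\sigma)$, and that of $r_v(x_l)$ is $1+O(\sigma)$.

**An exchange argument.** For an integer power $\eta$ of two, let $E_\eta$ be the set of bad $v$ having a witness with $\eta\le r_v(x_l)<2\eta$. Negative residuals are treated by reflection. Take $v'\in E_\eta$ and $v\in E_{\tilde\eta}$, where $\tilde\eta\le\eta$ and $y=v'-v>0$. Their witnesses $x'$ and $x$ satisfy

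$$\Phi(x)+r_v(x_j)^2\le\Phi(x')+r_v(x_l')^2,\qquad\Phi(x')+r_{v'}(x_j')^2\le\Phi(x)+r_{v'}(x_j)^2.$$

Adding these and rearranging gives

$$\big[r_{v'}(x_l')^2-r_v(x_l')^2\big]-\big[r_{v'}(x_j)^2-r_v(x_j)^2\big]\le r_{v'}(x_l')^2-r_{v'}(x_j')^2.$$

The right side is at most $8\eta^2/B'$. Since $r_{v'}(x'_l)\ge\eta$ and $|r_v(x_j)|\le2\eta$, the left side is at least $\eta y-2y^2$ for small $\sigma$. Consequently,

$$v'-v\notin(16\eta/B',\ \eta/4]. \tag{12}$$

**Summing over scales.** Call a half-open dyadic interval $I$ of length $\eta/16$ *occupied* if it meets $E_\eta$. By (12), $|I\cap E_\eta|\le256|I|/B'$. Associate with $I$ the dyadic interval $I^-=I-\eta/8$.

Suppose that $J$ is occupied at a scale $\tilde\eta\le\eta/8$ and that $J^-$ meets $I^-$. Then $J^-\subseteq I^-$, and every difference between a point of $I$ and a point of $J$ lies in $(3\eta/64,3\eta/16)$. This contradicts (12). So each point belongs to at most three of the intervals $I^-$. They all lie in $[-4\sigma M,4\sigma M]$, and hence

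$$\Big|\bigcup_\eta E_\eta\Big|=O(\sigma M/B').$$

Integrating over $(a',v_0)$ shows that the bad set has volume $O(M^{d+1}\sigma^2/B')$. The density of $(a_i,b_i)$ on the shell is at most $\sigma^{-1}e^{-(M-1)^2/4}$. Summation over $M,j,l$ proves (11).

**Conclusion.** By (11), $\max_iY_i\le n$ with probability $1-O(\sigma)$. For $B_0=n/\log^5n$, it also gives

$$\mathbb E\big(\min\{Y_i,n\}-B_0\big)_+=O(\sigma\log\log n)=o(1).$$

Thus $\sum_i(Y_i-B_0)_+=o(n)$ w.h.p.

A zero margin with $\rho_i>0$ would give $Y_i=\infty$. A zero margin with $\rho_i=0$ would mean $b_i=\langle a_i,\hat x_m\rangle$ for some $m\ne j(i)$. By Lemma 1, $\hat x_m$ is the unique least squares fit to a subset not containing $i$. For each of the finitely many such subsets, the equality has probability zero. So all margins are positive.

By Lemma 2, the sum in the statement has $O(\log^4n)$ terms. Each is at most $B_0+(Y_i-B_0)_+$, and each $i$ occurs fewer than $k$ times. The sum is therefore $o(n)$. □

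### 4.3 The Boundary Sum

**Lemma 4.** *The following hold w.h.p., uniformly over optimal solutions and $\Sigma\in\mathcal D$. If $\tau<\infty$ and $0\le\beta<1$, then*

$$\Psi\big(\mathcal I(n^{-\beta}\log n),\Sigma\big)\le n\big((1-\beta)\tau\,\Gamma(\Sigma)+o(1)\big). \tag{13}$$

*If $\tau>0$ and $0<\beta<1$, then*

$$\Psi\big(\mathcal I'(n^{-\beta})\setminus\mathcal I'(t_0),\Sigma\big)\ge n\sigma\log n\,\big((1-\beta)\Gamma(\Sigma)-o(1)\big). \tag{14}$$

*Proof.* For $t_1>t_0$, partial summation gives

$$\Psi\big(\mathcal I(t_1)\setminus\mathcal I(t_0),\Sigma\big)=\frac{W(t_1)}{t_1}-\frac{W(t_0)}{t_0}+\int_{t_0}^{t_1}\frac{W(t)}{t^2}\,dt,$$

and likewise with primes. Lemma 2(1) gives $W(t)=O(n\sigma t)$, so the first two terms are $O(n\sigma)$. For both choices of $t_1$, we have $\log(t_1/t_0)=(1-\beta+o(1))\log n$.

For (13), the range $1/\log n\le t\le\log n$ contributes $O(n\sigma\log\log n)=o(n)$. Apply Lemma 2(2) to the rest of the integral and Lemma 3 to $\mathcal I(t_0)$. For (14), we eventually have $n^{-\beta}\le\sigma^2$, so Lemma 2(3) applies to the whole integral. □

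## 5 Proof of the Threshold

### 5.1 Failure Above the Threshold

Assume $(1-\beta)\kappa\tau>1$. Choose $\beta'\in(\beta,1)$ with $(1-\beta')\kappa\tau>1$, and $c>0$ with $\beta+(2d+7)c<\beta'$. Let $\Sigma$ attain the maximum in (3), and put $\mathcal I=\mathcal I'(n^{-\beta'})\setminus\mathcal I'(t_0)$.

Suppose that $(R_q)$ is exact for some $q\le n^c$ and some cover of depth at least $\delta=n^{-\beta-c}$. Proposition 1 applies with $r=O(n^{-\beta'}\log n)$. By Lemma 1, the first term on the right of (5) is $n(1+o(1))$. The second is $o(n)$ by the choice of $c$, and the third is $o(n)$ by Lemma 2(1). By (14), however, $\Psi(\mathcal I,\Sigma)/n$ exceeds a constant greater than one. This contradiction proves Theorem 1(a). □

### 5.2 A Certificate Below the Threshold

Choose $0<\varepsilon\le1/4$ with $(1-\beta)\kappa\tau\le1-4\varepsilon$. Put $p=\min_jp_j$, $t_1=n^{-\beta}\log n$ and $\mathcal I=\mathcal I(t_1)$. All assertions below hold w.h.p.

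**Splitting the Margins.** For $\vartheta\in[\varepsilon,1-\varepsilon]^{\mathcal I}$, define

$$M_j(\vartheta)=\sum_{\substack{(i,m)\in\mathcal I\\ i\in C_j}}\frac{\rho_i\,a_ia_i^\top}{2\vartheta_{im}s_{im}}+\sum_{i:\,(i,j)\in\mathcal I}\frac{\rho_i\,a_ia_i^\top}{2(1-\vartheta_{ij})s_{ij}}.$$

For $X,Y\ge0$, not both zero, the choice $\vartheta=\varepsilon+(1-2\varepsilon)X/(X+Y)$ gives

$$\frac{X^2}\vartheta+\frac{Y^2}{1-\vartheta}\le\frac{(X+Y)^2}{1-2\varepsilon}.$$

Hence (13) shows, for every $\Sigma\in\mathcal D$, that

$$\min_\vartheta\sum_j\langle M_j(\vartheta),\Sigma_j\rangle\le\frac{\Psi(\mathcal I,\Sigma)}{1-2\varepsilon}\le(1-2\varepsilon)n.$$

The sum is continuous and convex in $\vartheta$ and linear in $\Sigma$, and both domains are compact and convex. By the minimax theorem, one $\vartheta$ works for all $\Sigma$. For this choice,

$$M_j(\vartheta)\preceq(1-2\varepsilon)np_jI\qquad(j\in[k]). \tag{15}$$

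Set $\vartheta_{im}=1/2$ for the pairs outside $\mathcal I$.

**Choosing the Multipliers.** For a constant $K\ge1$, let $S_j$ consist of the indices $i\in C_j\cap T_j$ with

$$w_i\le K,\qquad|\langle a_i,\theta_l-\theta_j\rangle|\ge1/K\quad\text{for all }l\ne j.$$

Call these indices *anchors*. By Lemma 1 and the law of large numbers, we can fix $K$ so large that

$$|S_j|\ge p_jn/2,\qquad\sum_{i\text{ not an anchor}}\|a_i\|^2\le\varepsilon^2pn/10. \tag{16}$$

For the other indices, define

$$\gamma_i=\min\Big\{\sqrt\sigma,\ \min_{m\ne j(i)}\vartheta_{im}s_{im}\Big\},\qquad\alpha_i=(\rho_i+\gamma_i)^2.$$

These $\alpha_i$ have sum $O(n\sigma)$. Let $\nu>0$ be a small constant, to be fixed below, and put $z=\nu^2n$. Give all anchors in $S_j$ the common value $\alpha_i=\omega_j$ determined by

$$\sum_{i\in C_j}(\alpha_i-\rho_i^2)=z. \tag{17}$$

Then $\sum_i\alpha_i-kz=\mathrm{OPT}$. Moreover, $\omega_j|S_j|=z+o(n)$, so $\nu^2\le\omega_j\le3\nu^2/p$.

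Put $R=\nu/(4K)$. An anchor $i\in S_j$ has $\sqrt{c_i}\le\nu$ on the ball $B(\hat x_j,2R)$, and $\sqrt{c_i}\ge1/K-\nu$ on $B(\hat x_l,2R)$ for $l\ne j$. For small $\nu$, it follows that

$$c_i\le\alpha_i\ \text{ on }B(\hat x_j,2R),\qquad c_i\ge\alpha_i\ \text{ on }B(\hat x_l,2R). \tag{18}$$

Set $\varepsilon_0=R/(8K)$ and $h=\varepsilon_0n^{-\beta}$. We construct the polynomials $f_i=f_i^P$ for an arbitrary cell $P$ of diameter at most $h$. Let $\hat x_j$ be a center nearest to $P$, and let $D$ be their distance.

**Distant Cells: $D>R$.** Take the constants $f_i=\max_P(\alpha_i-c_i)_+$. By (Q1), it suffices to show $\sum_if_i<z$. The non-anchors contribute $o(n)$. Let $x\in P$ be nearest to $\hat x_j$. Every anchor $i\in S_l$ satisfies

$$\sqrt{c_i}\ge|\langle a_i,x-\hat x_l\rangle|-R/7\qquad\text{on }P.$$

By (9) and (16), at least $pn/5$ anchors of $S_j$ have $|\langle a_i,x-\hat x_j\rangle|\ge R/4$, and hence $c_i\ge R^2/100$ on $P$. So $S_j$ contributes at most $z-pR^2n/500+o(n)$.

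For $l\ne j$, we have $\|x-\hat x_l\|\ge\Delta_{jl}/3$. By (9), only $O(\nu n)$ anchors of $S_l$ have $f_i>0$. They contribute $O(\nu^3n)$, with an implied constant independent of $\nu$. Since $R^2=\nu^2/(16K^2)$, we can fix $\nu$ so small that $\sum_if_i<z$.

**Preparation for the Other Cells.** If $D\le R$, then $P\subseteq B(\hat x_j,2R)$. Write $u=x-\hat x_j$. Put $\phi_i=c_i-\alpha_i$ for $i\in C_j$, and $\phi_i=\alpha_i-c_i$ otherwise. Call $g_i$ a *majorant* if both $g_i$ and $g_i-\phi_i$ belong to $\mathcal Q(P)$.

Given majorants, take $f_i=g_i-\phi_i$ for $i\in C_j$, and $f_i=g_i$ otherwise. The first two certificate conditions then hold, and (4) and (17) give

$$z-\sum_if_i=u^\top H_ju-\sum_ig_i. \tag{19}$$

By (Q1) and (Q2), the constant $\max_P(\phi_i)_+$ is always a majorant. By (18), it is zero for anchors.

For a non-anchor, put $\gamma_{ij}=|\rho_{ij}-\sqrt{\alpha_i}|$ and $y_i=|\langle a_i,u\rangle|$. If $i\in C_j$, then $\gamma_{ij}=\gamma_i$. Otherwise $\gamma_{ij}\ge(1-\vartheta_{ij})s_{ij}$. In both cases $\gamma_{ij}\ge\varepsilon\gamma_i>0$, and $\phi_i\le0$ wherever $y_i\le\gamma_{ij}$. Using $(y-\gamma)_+\le y^2/(4\gamma)$, we find for all $u\in\mathbb R^d$ that

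$$\begin{aligned}(\phi_i)_+&\le2\sqrt{\alpha_i}\,(y_i-\gamma_{ij})_++y_i^2\\&\le2\rho_i(y_i-\gamma_{ij})_++y_i^2/\varepsilon\ \le\ \Big(\frac{\rho_i}{2\gamma_{ij}}+\frac1\varepsilon\Big)y_i^2.\end{aligned}\tag{20}$$

A globally nonnegative quadratic is convex, so the last expression is a majorant by (Q1).

**Intermediate Cells: $h<D\le R$.** Here $D\le\|u\|\le2D$ on $P$. Use the constant majorants. By (16) and the middle bound in (20),

$$\sum_ig_i\le\frac{pnD^2}{10}+4D\sum_{i\text{ not an anchor}}\rho_i\|a_i\|\,1\{\gamma_{ij}\le2D\|a_i\|\}.$$

If $\gamma_{ij}=\sqrt\sigma$, bound the indicator by $2D\|a_i\|/\sqrt\sigma$. These indices contribute $O(nD^2\sqrt\sigma)$ to the right side. Every other index with a nonzero indicator has a margin at most $2D\|a_i\|/\varepsilon=O(D\sqrt{\log n})$. Since $D>h\ge t_0$, Lemma 2(1) bounds their contribution by $O(nD^2\sigma\sqrt{\log n})=o(nD^2)$.

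Thus $\sum_ig_i\le pnD^2/2$. By Lemma 1, (19) is a convex quadratic that is strictly positive on $P$.

**Central Cells: $D\le h$.** Now $y_i\le2h\|a_i\|\le\varepsilon t_1$ on $P$. Take $g_i=0$ for the anchors and for all indices with $\gamma_{ij}>\varepsilon t_1$. For the remaining indices, take the quadratic majorant in (20).

Consider a remaining index. If $i\notin C_j$, then $(i,j)\in\mathcal I$. If $i\in C_j$, then either $\gamma_i=\sqrt\sigma$, or $\gamma_i=\vartheta_{im}s_{im}$ for some $(i,m)\in\mathcal I$. Therefore

$$\sum_ig_i\le u^\top M_j(\vartheta)u+\Big(\frac{\varepsilon pn}{10}+O(n\sqrt\sigma)\Big)\|u\|^2.$$

By (15) and Lemma 1, (19) is a positive definite quadratic form in $u$. This completes the certificate, and (2) proves exactness.

**Optimal Solutions.** In an optimal solution, (2) forces $L_*^P(z-\sum_if_i^P)=0$ for every cell. On distant and intermediate cells, this polynomial stays in $\mathcal Q(P)$ after a small positive constant is subtracted. Hence $L_*^P(1)=0$, and all blocks of the cell vanish.

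On central cells, we get $L_i^P(\|u\|^2)=0$. By semidefiniteness, $L_i^P$ is then a nonnegative multiple of evaluation at $\hat x_j$. So $\sum_PL_i^P$ is a convex combination of evaluations at the optimal centers. All margins are positive, so the value OPT requires all weight to lie on $\hat x_{j(i)}$. This proves Theorem 1(b). □

## 6 Conclusion

In the Gaussian regression model, each scale of margins between $1/n$ and the grid spacing uses up about the same share of the curvature of the least squares objective. The relaxation is exact until these shares add up to one. Refining the grid therefore helps only through the logarithm of its spacing, and exact moment cones of subpolynomial degree do not move the threshold.

Our results concern exactness and do not estimate the size of the gap above the threshold. They also leave open the critical case $(1-\beta)\kappa\tau=1$ and relaxations with joint moments of several centers, such as the hierarchy (R2) of [12].
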